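# WEIGHTED EMPIRICAL PROCESSES OF LONG-RANGE DEPENDENT LINEAR FIELDS: WHEN IS THE LIMIT GAUSSIAN FOR ALL WEIGHTS?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – We consider linear random fields on $\mathbb Z^d$ with kernel $B_0(u/|u|)|u|^{-\beta}$, where $d/2<\beta<d$ and $B_0$ is smooth. The innovations have a polynomially decaying characteristic function and a moment of order greater than $2d/\beta$. We find the exact order of the weighted empirical process for arbitrary non-random weights. Its limits are Gaussian for all weights satisfying Noether's condition if and only if $\beta\ge 3d/4$ or the Fourier transform of the kernel is non-zero *almost everywhere*. It reduces to its linear term, for all such weights for which the variance of this term is of larger order than under independence, if and only if $\beta>3d/4$ or the Fourier transform is non-zero *everywhere*. The counterexamples use weights $\pm1$ on a cube.

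*MSC:* 60F17; 60G60; 62G30

RÉSUMÉ. – Pour un champ linéaire à longue mémoire, de noyau homogène régulier, et sous des conditions de régularité et de moments sur les innovations, nous déterminons l'ordre exact du processus empirique pondéré. Nous caractérisons les champs dont les limites sont gaussiennes pour tous les poids vérifiant la condition de Noether, et ceux pour lesquels le principe de réduction ne dépend que de la variance du terme linéaire.

## 1. Introduction and main results

Let $\{X_t,\ t\in\mathbb Z^d\}$ be a stationary random field with marginal distribution function $F$ and density $f$. Let $\gamma=\{\gamma_t\}\neq0$ be finitely supported real weights, and put $\|\gamma\|^2=\sum_t\gamma_t^2$. Rank tests and robust regression estimators are studied through the *weighted empirical process*

$$W(x)=\sum_t\gamma_t\{I(X_t\le x)-F(x)\},\qquad x\in\mathbb R.\tag{1.1}$$

We call a sequence of weights $\gamma_N$ a *design* if it satisfies Noether's condition

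$$\nu(\gamma_N):=\max_t|\gamma_{N,t}|/\|\gamma_N\|\to0.\tag{1.2}$$

Quantities built from $\gamma_N$ carry the index $N$. A *sign design* has $\gamma_{N,t}=\pm1$ on $A_N=[1,N]^d\cap\mathbb Z^d$ and vanishes elsewhere. For independent observations the choice of design does not matter: $W_N/\|\gamma_N\|$ always converges to a time-changed Brownian bridge, see Koul [12].

Under long-range dependence the usual limit is $fZ$, with $Z$ standard normal. This is the *uniform reduction principle* of Dehling and Taqqu [4]. It was extended to weighted processes by Koul and Mukherjee [13] and by Giraitis, Koul and Surgailis [6]. Doukhan, Lang and Surgailis [5] proved it for non-causal, anisotropic linear fields

$$X_t=\sum_{u\in\mathbb Z^d}b_u\zeta_{t+u},\tag{1.3}$$

where the $\zeta_u$ are i.i.d. with mean 0 and variance 1, and $b_u$ decays like $|u|^{-\beta}$. For all bounded weights on $A_N$, their theorem gives
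$$\sup_x\Big|W_N(x)+f(x)\sum_t\gamma_{N,t}X_t\Big|=o_P(N^{3d/2-\beta}).$$

The normalization here is the one that suits constant weights. For oscillating weights, both terms on the left may be negligible on this scale. We therefore ask what happens when each design is given its own scale. *Is the limit always Gaussian, as it is for independent data? For which designs is it $fZ$?*

Earlier answers concern special weights. Rosenblatt [18] treated trigonometric weights for functions of Gaussian sequences. Ivanov, Leonenko, Ruiz-Medina and Savich [11] proved a central limit theorem for a fixed function of a Gaussian process in dimension one. Their weights have a limiting spectral measure and avoid the spectral singularities, and for Hermite rank one their covariance is square integrable. Weighted functionals of isotropic Gaussian fields are studied in [1,17]. Maini and Nourdin [14] showed, for unweighted functionals of certain Gaussian fields, that the first chaos can be negligible although the Hermite rank is one. Ho and Hsing [9] and Wu [21] obtained higher-order expansions of unweighted empirical processes of causal sequences. We know of no result covering all designs, even for Gaussian sequences.

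Our assumptions are as follows. For some $d/2<\beta<d$ and $\delta>0$,

$$b_u=B(u)+O(|u|^{-d-\delta})\quad(|u|\to\infty),\qquad B(x):=B_0(x/|x|)|x|^{-\beta}.\tag{1.4}$$

Here $B_0$ is a bounded real function on the unit sphere $S_{d-1}$, and is bounded away from zero on some non-empty open set. For some $p>2d/\beta$,

$$|\phi(a)|\le C(1+|a|)^{-\delta},\qquad \mathbb E|\zeta_0|^p<\infty,\qquad\text{where }\phi(a):=\mathbb Ee^{ia\zeta_0}.\tag{1.5}$$

Since $2<2d/\beta<4$, we may take $p\le4$. The moment condition is stronger than in [5], and we do not include the shifts of $x$ allowed there.

Put $\alpha=2\beta-d$, $k_*=\lfloor d/\alpha\rfloor$, $r_t=\operatorname{cov}(X_0,X_t)$ and

$$V_k=\sum_{t,t'}\gamma_t\gamma_{t'}r_{t-t'}^k\ \ge 0,\qquad \tilde\sigma^2=\|\gamma\|^2+\sum_{k=2}^{k_*}V_k,\qquad \sigma^2=V_1+\tilde\sigma^2.\tag{1.6}$$

Thus $V_1$ is the variance of $L_1=\sum_t\gamma_tX_t$. The symbol $\Rightarrow$ denotes weak convergence in $D[-\infty,\infty]$. All our limits have continuous paths, so either the Skorohod or the uniform topology may be used.

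**THEOREM 1.1.** – *Assume (1.3)–(1.5).*

(i) *With constants independent of $\gamma$,*
$$\mathbb E\sup_x|W(x)|^2\asymp\sigma^2,\qquad \mathbb E\sup_x|W(x)+f(x)L_1|^2\asymp\tilde\sigma^2 .$$

(ii) *For every design, $W_N/\sigma_N$ is tight. Its limit points have continuous paths and are not identically zero. Covariances converge along each weakly convergent subsequence.*

(iii) *A design satisfies*
$$V_{1,N}^{-1/2}\,W_N\Rightarrow fZ\tag{1.7}$$
*if and only if $\tilde\sigma_N^2=o(V_{1,N})$.*

Now let $B_0\in C^\infty(S_{d-1})$. The Fourier transform of $B$ then has the form

$$\widehat B(\lambda)=\Omega(\lambda/|\lambda|)\,|\lambda|^{\beta-d},\qquad \Omega\in C^\infty(S_{d-1}),\tag{1.8}$$

see [10, Theorems 7.1.16 and 7.1.18]. Both questions are decided by $\beta$ and the set
$$\mathcal Z=\{\omega\in S_{d-1}:\ \Omega(\omega)=0\}.$$

**THEOREM 1.2.** – *Assume (1.3)–(1.5), with $B_0\in C^\infty$.*

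(i) *If $\beta>3d/4$ or $\mathcal Z$ is empty, a design satisfies (1.7) if and only if $V_{1,N}/\|\gamma_N\|^2\to\infty$.*

(ii) *Otherwise there is a sign design with $V_{1,N}/\|\gamma_N\|^2\to\infty$ for which $V_{1,N}=o(\sigma_N^2)$ and $W_N/\sigma_N\Rightarrow2^{-1/2}f'Z$.*

**THEOREM 1.3.** – *Assume (1.3)–(1.5), with $B_0\in C^\infty$.*

(i) *If $\beta\ge3d/4$ or $\mathcal Z$ has surface measure zero, then for every design all limit points of $W_N/\sigma_N$ are centered Gaussian processes.*

(ii) *Otherwise, for each $\varrho\in(d,4d-4\beta)$, there is a sign design with $V_{1,N}=O(N^d)$ and $\sigma_N^2\asymp N^\varrho$ for which every limit point has the form $f'Y$, where the random variable $Y$ is not normal.*

The two conditions on $\widehat B$ are those of Wiener's Tauberian theorems in $L^1$ and $L^2$. All three resulting cases occur.

**COROLLARY 1.4.** – *Assume (1.3)–(1.5), with $B_0\in C^\infty$.*

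(a) *If $d=1$ or $B_0$ is constant, the conclusions of Theorems 1.2(i) and 1.3(i) hold for every $\beta$.*

(b) *If $B_0$ is the restriction of a polynomial, or its support lies in an open hemisphere, the conclusion of Theorem 1.3(i) holds for every $\beta$. If $d\ge2$, $\beta\le3d/4$ and $B_0$ is odd, that of Theorem 1.2(ii) holds.*

(c) *For every $d\ge2$ and $\beta<3d/4$ there are functions $B_0$ for which the conclusion of Theorem 1.3(ii) holds.*

Within this class, non-Gaussian limits therefore need a spatial index, anisotropy, and a kernel $B$ that is not causal with respect to a pointed cone. They occur even for Gaussian innovations.

Section 2 gives applications. Sections 3–5 derive the results above from Lemma 1.5, which is proved in Section 6. Following [9], write

$$W(x)=\sum_{k=1}^{k_*}(-1)^kF^{(k)}(x)L_k+R(x),\qquad L_k=\sum_t\gamma_tX_t^{(k)},\qquad X_t^{(k)}=\sum_{|S|=k}\ \prod_{s\in S}b_{s-t}\zeta_s,\tag{1.9}$$

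where $S$ runs over subsets of $\mathbb Z^d$. Let $\tau_t$ be the shift, so that $X_t=\tau_tX_0$, and put $\langle\gamma,U\rangle=\sum_t\gamma_t\tau_tU$. We call $U$ *local* if it is centered, bounded, and depends on finitely many innovations.

**LEMMA 1.5.** – *Assume (1.3)–(1.5). The following hold uniformly in $\gamma$.*

(a) $\mathbb E\sup_x|R(x)|^2\le C\|\gamma\|^2$.

(b) *For each $\varepsilon>0$ there are $\nu_0>0$, finitely many $\varphi_j\in C_0(\mathbb R)$ and local variables $U_j$ such that $\nu(\gamma)\le\nu_0$ implies*
$$\mathbb E\sup_x\Big|R(x)-\sum_j\varphi_j(x)\langle\gamma,U_j\rangle\Big|^2\le\varepsilon\|\gamma\|^2.$$

(c) *There are $c,h_0>0$ such that $\sup_x\mathbb E(R(x+h)-R(x))^2\ge ch\|\gamma\|^2$ for $0<h\le h_0$.*

The proofs rest on two ideas. First, we replace the telescoping identity of [5,9] by random resampling of the innovations, which needs no ordering of $\mathbb Z^d$. A finite combination of resampling operators removes all low-order Hoeffding components of an indicator, while changing it only by a smooth function of $x$. What remains satisfies fourth moment bounds. We obtain these from joint characteristic functions, as was done for second moments in [5,6].

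Second, the quadratic term $L_2$ can dominate $L_1$ only if the spectrum of the weights concentrates near the directions $\mathcal Z$. If $\mathcal Z$ is a null set, the spectrum then lies in a thin cone. This forces all eigenvalues of the normalized quadratic form to be small, so $L_2$ is itself asymptotically normal.

## 2. Some applications

In this section we assume (1.3)–(1.5) and consider designs supported in $A_N$.

### 2.1. Rank statistics

Suppose $\sum_t\gamma_{N,t}=0$. Let $J$ be right-continuous and of bounded variation on $[0,1]$. Put
$$T_N=\sum_{t\in A_N}\gamma_{N,t}\,J\big(\mathrm{rk}_t/(N^d+1)\big),$$
where $\mathrm{rk}_t$ is the rank of $X_t$ in the sample. Then $T_N=-\int_{(0,1]}W_N(x_N(u))\,dJ(u)$, where $x_N(u)$ is the order statistic of rank $\lceil u(N^d+1)\rceil-1$, and rank 0 corresponds to $-\infty$.

The function $F$ is strictly increasing. Indeed, $b_u\to0$, $\sum|b_u|=\infty$ and $\zeta_0$ takes both signs, so every real number is a limit of partial sums $\sum b_uz_u$ with $z_u$ in the support of $\zeta_0$. By ergodicity, $x_N(u)\to F^{-1}(u)$. Theorem 1.1(i),(ii) now gives

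$$T_N=-\int_{(0,1]}W_N(F^{-1}(u))\,dJ(u)+o_P(\sigma_N).$$

In the case of Theorem 1.3(i), all limit laws of $T_N/\sigma_N$ are therefore normal, possibly degenerate. As in Hájek's theorem for independent data [7], the regression constants need only satisfy (1.2).

### 2.2. Regression estimators

Let $Y_t=\theta_0\gamma_{N,t}+X_t$, $t\in A_N$, where $|\gamma_{N,t}|\le1$ and $\|\gamma_N\|^2\ge cN^d$. Least squares gives $\hat\theta_{ls}-\theta_0=L_{1,N}/\|\gamma_N\|^2$.

Let $\psi$ be bounded and nondecreasing, with $\mathbb E\psi(X_0)=0$ and $\int f\,d\psi>0$. Let $\hat\theta_M$ be a point where the nonincreasing function $\mathcal M(\theta)=\sum_t\gamma_{N,t}\psi(Y_t-\theta\gamma_{N,t})$ changes sign. Put $\delta_N=\sigma_N/\|\gamma_N\|^2=O(N^{-\alpha/2})$.

For fixed $u$, the difference $\mathcal M(\theta_0+u\delta_N)-\mathcal M(\theta_0)$ has mean $-u\sigma_N(\int f\,d\psi+o(1))$. By Lemma 6.1 below, with $m=1$ and $n=2$, its variance is
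$$O(N^d\delta_N+N^{2d-\alpha}\delta_N^2)=o(\sigma_N^2).$$
Since $\mathcal M(\theta_0)=-\int W_N\,d\psi$, monotonicity yields

$$\hat\theta_M-\theta_0=-\frac{\int W_N\,d\psi}{\|\gamma_N\|^2\int f\,d\psi}+o_P(\delta_N).$$

Under (1.7) the two estimators are asymptotically equivalent, as in [5,6,13].

Now suppose $\int f'd\psi\ne0$, as for a regression quantile at a point where $f'\ne0$. For the designs of Theorem 1.3(ii), $\hat\theta_{ls}-\theta_0=O_P(N^{-d/2})$. In contrast, $\hat\theta_M-\theta_0$ has the larger order $N^{\varrho/2-d}$ and is not asymptotically normal.

## 3. Proof of Theorem 1.1

Constants $C,c>0$ never depend on the weights. We write $\|\cdot\|_2$ for the norm of $L^2(\mathbb P)$, and $|t|_+=\max(1,|t|)$. By (1.4),

$$\sum_s|b_sb_{s-t}|\le C|t|_+^{-\alpha}.\tag{3.1}$$

By (1.5), $\sup_{|a|\ge1}|\phi(a)|<1$. For large $|a|$, at least $c|a|^{d/\beta}$ sites satisfy $|ab_s|\ge1$. Hence

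$$\chi(a):=\prod_s\frac{1+|\phi(ab_s)|}2\le C_K(1+|a|)^{-K}\quad\text{for every }K.\tag{3.2}$$

Deleting $m$ factors multiplies this product by at most $2^m$.

The function $\Phi(a)=\mathbb Ee^{iaX_0}$ satisfies $|\Phi|\le\chi$. So the derivatives $F^{(k)}$, $k\ge1$, exist and belong to $C_0\cap L^2$. They are linearly independent, because their Fourier transforms $(-ia)^{k-1}\Phi(a)$ are.

The difference between $k!\,\mathbb EX_0^{(k)}X_t^{(k)}$ and $r_t^k$ comes from repeated indices. It is at most $C\sum_sb_s^2b_{s-t}^2$, which is summable in $t$. Therefore

$$|k!\,\mathbb EL_k^2-V_k|\le C\|\gamma\|^2.\tag{3.3}$$

*Proof of* (i). – The upper bounds follow from (1.9), (3.3) and Lemma 1.5(a). For the lower bounds, take any $\xi\in L^2(\mathbb P)$ and put
$$w=\big\|\sup_x|W(x)+\xi f(x)|\big\|_2,\qquad l=\|\xi-L_1\|_2+\sum_{k=2}^{k_*}\|L_k\|_2 .$$
Linear independence and Lemma 1.5(a) give $l\le C(w+\|\gamma\|)$. The $F^{(k)}$ are Lipschitz, so Lemma 1.5(c) gives $c\sqrt h\,\|\gamma\|\le2w+Chl$. Fixing a small $h$, we obtain

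$$\|\gamma\|+l\le Cw.\tag{3.4}$$

Now take $\xi=0$ and $\xi=L_1$, and use (3.3).

*Proof of* (ii). – By (1.9) and Lemma 1.5(b), $W_N/\sigma_N$ is, for large $N$, uniformly close in mean square to a combination of finitely many fixed functions in $C_0$. The coefficients are bounded in $L^2$. This gives tightness and continuity of the limits.

We claim that

$$\sigma_N^{-2}\sup_x|W_N|^2\quad\text{and}\quad\tilde\sigma_N^{-2}\sup_x|W_N+fL_{1,N}|^2\quad\text{are uniformly integrable.}\tag{3.5}$$

For local $U$, the variables $\langle\gamma,U\rangle/\|\gamma\|$ are bounded in $L^4$. In $L_k$, replace each $\zeta_s$ by a bounded function $\bar\zeta_s$ of $\zeta_s$ with mean 0, variance 1 and $\|\zeta_s-\bar\zeta_s\|_2\le\varepsilon$. The error in $L^2$ is at most $k\varepsilon\|L_k\|_2$. The new form has $L^4$ norm at most $C(\varepsilon)\|L_k\|_2$, by hypercontractivity [16, Chapters 9–10]. So the square roots of the variables in (3.5) can be approximated in $L^2$, to any accuracy, by sequences bounded in $L^4$. This proves (3.5), which together with (i) gives the rest of (ii).

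*Proof of* (iii). – Suppose $\tilde\sigma_N^2=o(V_{1,N})$. As a linear form in the $\zeta_s$, $L_{1,N}$ has coefficients $O(\|\gamma_N\|)=o(V_{1,N}^{1/2})$. So (1.7) follows from (i) and Lindeberg's theorem.

Conversely, assume (1.7). Choose $x_0$ with $f(x_0)>0$ and put $W_N^\circ=W_N-fW_N(x_0)/f(x_0)$. Then $\sup|W_N^\circ|=o_P(V_{1,N}^{1/2})$.

On the other hand, $\sup|W_N^\circ|\le C\sup|W_N+fL_{1,N}|$. By (3.4) and (3.5), the variables $\tilde\sigma_N^{-2}\sup|W_N^\circ|^2$ are uniformly integrable and their means are bounded below. So they exceed a positive constant with probability bounded below. Hence $\tilde\sigma_N^2=o(V_{1,N})$. □

## 4. Proofs of Theorems 1.2 and 1.3

In Sections 4 and 5, $B_0$ is smooth. Note that $\beta\le3d/4$ is equivalent to $2\alpha\le d$, and to $k_*\ge2$.

Frequency integrals are taken over the torus $[-\pi,\pi]^d$ with normalized measure, and $|\lambda|$ is the distance to the origin. Put $\hat b(\lambda)=\sum_ub_ue^{-i\lambda\cdot u}$ and $g=|\hat b|^2$, and let $g_k$ be the $k$-th convolution power of $g$. Then

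$$V_k=\int|\hat\gamma|^2g_k.\tag{4.1}$$

Put $\kappa(\lambda)=|\lambda|^{2\alpha-d}$ if $2\alpha<d$, and $\kappa(\lambda)=\log(e+1/|\lambda|)$ if $2\alpha=d$.

Let $Q$ be the matrix $Q_{ss'}=\sum_t\gamma_tb_{s-t}b_{s'-t}$, with operator norm $\|Q\|$ and Hilbert–Schmidt norm $\|Q\|_{HS}$. Then
$$L_2=\tfrac12\sum_{s\ne s'}Q_{ss'}\zeta_s\zeta_{s'},\qquad\|Q\|^2\le\|Q\|_{HS}^2=V_2 .$$
The Fourier transform turns $Q$ into the integral operator with kernel

$$\hat b(\eta)\,\hat\gamma(\eta-\eta')\,\overline{\hat b(\eta')}.\tag{4.2}$$

The next three lemmas are proved in Section 5.

**LEMMA 4.1.** – (a) *The function $\hat b-\widehat B$ is continuous on $[-\pi,\pi]^d$. In particular, $g\le C|\lambda|^{\alpha-d}$.*

(b) *If $2\alpha\le d$, then $1+g_2\asymp\kappa$. For $3\le k\le k_*$ we have $g_k\le C\kappa$, and $g_k=o(\kappa)$ at the origin.*

(c) *Let $u_0=\min(2,\alpha/2)$. For each $\varepsilon\in(0,1)$ there is a real finitely supported sequence $b'$ such that $|\hat b-\hat b'|^2\le C\varepsilon^u|\lambda|^{\alpha-u-d}$ for both $u=0$ and $u=u_0$.*

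By (4.1) and part (b), for $2\alpha\le d$ and any $\varepsilon>0$,

$$\int|\hat\gamma|^2\kappa\le C\sigma^2,\qquad V_k\le\varepsilon V_2+C(\varepsilon)\|\gamma\|^2\quad(3\le k\le k_*).\tag{4.3}$$

**LEMMA 4.2.** – *Let $2\alpha\le d$, and let $\gamma_N$ be a design.*

(a) *If $2\alpha=d$ or $\mathcal Z$ has measure zero, then $\|Q_N\|=o(\sigma_N)$.*

(b) *If $\sup_{|\lambda|\le\lambda_0}|\hat\gamma_N(\lambda)|=o(\|\gamma_N\|)$ for some $\lambda_0>0$, then $\|Q_N\|=o(\|\gamma_N\|)$.*

**LEMMA 4.3.** – *Let $U$ be real and local. Let $\gamma_N,c_N$ be real sequences and $M_N$ real symmetric matrices such that*
$$\|\gamma_N\|+\|c_N\|+\|M_N\|_{HS}=O(1),\qquad \sup_t|\gamma_{N,t}|+\sup_s|c_{N,s}|+\|M_N\|\to0.$$
*Then every limit law of*
$$\langle\gamma_N,U\rangle+\sum_sc_{N,s}\zeta_s+\sum_{s\ne s'}M_{N,ss'}\zeta_s\zeta_{s'}$$
*is centered normal, possibly degenerate.*

*Proof of Theorem 1.2*(i). – If $\beta>3d/4$, then $\tilde\sigma=\|\gamma\|$. If $\mathcal Z=\emptyset$, then $g\ge c|\lambda|^{\alpha-d}$ near the origin. In that case $g_k=o(g)$ at the origin for $2\le k\le k_*$, so $\tilde\sigma^2\le\varepsilon V_1+C(\varepsilon)\|\gamma\|^2$. In both cases Theorem 1.1(iii) gives the claim. □

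*Proof of Theorem 1.3*(i). – We show that each linear combination of values of $W_N/\sigma_N$ has, for large $N$, the form in Lemma 4.3, up to an arbitrarily small error in $L^2$. This suffices, because centered normal laws form a closed set.

The term $R_N$ is covered by Lemma 1.5(b). The term $L_{2,N}$, when present, is covered by Lemma 4.2(a). The coefficients of $L_{1,N}$ are $o(\|\gamma_N\|)$, since for every $n$
$$\Big|\sum_t\gamma_tb_{s-t}\Big|\le\max_t|\gamma_t|\sum_{|u|\le n}|b_u|+\|\gamma\|\Big(\sum_{|u|>n}b_u^2\Big)^{1/2}.$$

Let $3\le k\le k_*$, and define $L_k'$ as $L_k$ with $b$ replaced by the sequence $b'$ of Lemma 4.1(c). In $\|L_k-L_k'\|_2^2$, drop the requirement that the sites be distinct, and replace the $k$ factors one at a time. Parseval's identity and the convolution estimate (5.1) below give
$$\|L_k-L_k'\|_2^2\le C\varepsilon^{u_0}\int|\hat\gamma|^2|\lambda|^{k\alpha-u_0-d}\le C\varepsilon^{u_0}\sigma^2 .$$
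The last step uses $k\alpha-u_0\ge2\alpha$ and (4.3). Finally, $L_k'=\langle\gamma,U\rangle$, where $U\in L^2$ is centered and depends on finitely many innovations. Truncation and centering make $U$ local, with an arbitrarily small error. □

The counterexamples use two constructions.

*Rounding.* Let $|\gamma^0_t|\le1$, with support in $A_N$. Choose independent signs $\gamma_t$ with means $\gamma_t^0$, $t\in A_N$. The expectation of each $V_k(\gamma-\gamma^0)$ is at most $CN^d$. So some choice of signs satisfies

$$\sigma^2(\gamma-\gamma^0)\le CN^d.\tag{4.4}$$

The quantities $V_k^{1/2}$ and $\|Q\|$ are seminorms in $\gamma$, so rounding changes them by $O(N^{d/2})$.

*A window.* Fix an even function $w\in C_c^\infty(\{|x|<1/4\})$ with $w(0)=1$ and nonnegative Fourier transform. Put $w_N(t)=w(t/N)$. Then $|w_N|\le1$, and Poisson summation gives

$$0\le\hat w_N(\eta)\le C_KN^d(1+N|\eta|)^{-K}\quad\text{for every }K,\qquad\int\hat w_N=1.\tag{4.5}$$

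For large $N$, a translate of the support of $w_N$ lies in $A_N$. Translating the weights changes neither $V_k$ nor $\|Q\|$.

*Proof of Theorem 1.2*(ii). – Since $\Omega(-\omega)=\overline{\Omega(\omega)}$ and $\Omega\not\equiv0$, the assumption $\mathcal Z\ne\emptyset$ forces $d\ge2$.

On the connected sphere $|\lambda|=\varepsilon$, the continuous function $g$ is $O(1)$ at one point and at least $c\varepsilon^{\alpha-d}$ at another. So for small $\varepsilon$ this sphere contains a point $\lambda_\varepsilon$ with $g(\lambda_\varepsilon)=\sqrt{\log(1/\varepsilon)}$.

Put $\gamma^0_{N,t}=w_N(t)\cos(\lambda_\varepsilon\cdot t)$. For fixed small $\varepsilon$, (4.5) and Lemmas 4.1 and 4.2(b) give
$$N^{-d}V_{1,N}\to c_w\sqrt{\log(1/\varepsilon)},\qquad\liminf_N N^{-d}V_{2,N}\ge c\log(1/\varepsilon),\qquad N^{-d/2}\|Q_N\|\to0,$$
where $c_w=\frac12\int_{\mathbb R^d} w^2$. Let $\varepsilon=\varepsilon_N\to0$ slowly enough, and round. The resulting sign design satisfies
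$$N^d=o(V_{1,N}),\qquad V_{1,N}=o(V_{2,N}),\qquad\|Q_N\|=O(N^{d/2}).$$
By (4.3), (3.3) and Lemma 1.5(a),

$$\sigma_N^2\sim V_{2,N}\sim2\,\mathbb EL_{2,N}^2,\qquad\sup_x|W_N(x)-f'(x)L_{2,N}|=o_P(\sigma_N).\tag{4.6}$$

Lemma 4.3 and the convergence of covariances in Theorem 1.1(ii) complete the proof. □

*Proof of Theorem 1.3*(ii). – Here $2\alpha<d$ and $4d-4\beta=2d-2\alpha$. Define $n=N^{1-\varepsilon}$ by $n^{2d-2\alpha}=N^\varrho$, so that $0<\varepsilon<1$.

Let $\mathcal Z'$ be the set of density points of $\mathcal Z$. It is symmetric and has positive measure. At each point of $\mathcal Z'$, all derivatives of $\Omega$ vanish: otherwise the first non-zero Taylor polynomial would keep $\Omega$ non-zero on a small open cone with that vertex.

Put $E=\{\lambda:1\le|\lambda|\le2,\ \lambda/|\lambda|\in\mathcal Z'\}$. By Taylor's formula, for every $K$,

$$|\widehat B(\lambda+\eta)|\le C_K|\eta|^K,\qquad\lambda\in E,\quad|\eta|\le1/2.\tag{4.7}$$

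Let $e_n$ be the uniform probability density on $E/n$, and define $\gamma_N^0$ by $\hat\gamma^0_N=\hat w_N*e_n\ge0$. Thus $\gamma_N^0$ is $w_N$ times a real characteristic function, and $|\gamma^0_{N,t}|\le1$. By Minkowski's inequality,
$$V_k^{1/2}\le\int\hat w_N(\eta)\Big(\int e_n^2(\lambda)g_k(\lambda+\eta)\,d\lambda\Big)^{1/2}d\eta .$$
By (4.5), the region $|\eta|>N^{-1+\varepsilon/2}$ contributes less than any negative power of $N$. In the remaining region $n|\eta|\le N^{-\varepsilon/2}$. There, for $\lambda\in E/n$, homogeneity, (4.7) and Lemma 4.1 give $g(\lambda+\eta)\le C$ and $g_2(\lambda+\eta)\le Cn^{d-2\alpha}$. Since $\int e_n^2\le Cn^d$, we obtain
$$V_1\le Cn^d,\qquad V_2\le Cn^{2d-2\alpha}.$$

Next we bound $\|Q\|$ from below. By homogeneity, there is a closed ball $O\subset\mathbb R^d\setminus\{0\}$ of radius 4 on which $\widehat B$ has no zero. For large $n$, $|\hat b|\ge cn^{d-\beta}$ on $O/n$. Also $\int_{|\lambda|\le3/n}\hat\gamma^0_N\to1$. Test (4.2) on the function $v=(\hat b/|\hat b|)I_{O/n}$, whose squared norm is at most $Cn^{-d}$. Restricting $\eta$ to the concentric ball of radius $1/n$, we find
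$$(Qv,v)=\int_{O/n}\int_{O/n}|\hat b(\eta)|\,\hat\gamma_N^0(\eta-\eta')\,|\hat b(\eta')|\,d\eta\,d\eta'\ge cn^{2d-2\beta}\,n^{-d}.$$
Hence $\|Q\|\ge cn^{d-\alpha}$.

Since $\varrho>d$, rounding produces a sign design with
$$V_{1,N}=O(N^d),\qquad V_{2,N}\asymp\|Q_N\|^2\asymp N^\varrho .$$
In particular, (4.6) holds again.

The rows of $Q_N$ are negligible, because
$$\sum_{s'}Q_{N,ss'}^2=\operatorname{var}\Big(\sum_t\gamma_{N,t}b_{s-t}X_t\Big)\le r_0^2N^d=o(\sigma_N^2).$$
We now use the invariance principle of Rotar' [19], which also follows from [15] by truncation. It concerns quadratic forms without diagonal in i.i.d. standardized variables. If the Hilbert–Schmidt norms are bounded and the largest row norm tends to zero, the limit laws are the same as for i.i.d. standard normal variables $Z_j$.

For normal variables, $L_{2,N}/\sigma_N$ is distributed as $\sum_j\mu_{N,j}(Z_j^2-1)$, with $\sum_j\mu_{N,j}^2\le C$. The diagonal of $Q_N$ is bounded, so $\max_j|\mu_{N,j}|\ge c$. All moments of these variables are bounded in $N$, and their fourth cumulants $48\sum_j\mu_{N,j}^4$ are bounded away from zero. So no limit law is normal. □

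*Proof of Corollary 1.4.* – For $d=1$ we have already seen that $\mathcal Z=\emptyset$. For $d\ge2$, the map $B_0\mapsto\Omega$ multiplies each spherical harmonic by a non-zero constant [20, Chapter IV, Theorem 4.1]. This settles the constant and polynomial cases. If $B_0$ is odd, then $i\Omega$ is real and odd, so it has a zero.

Suppose the support of $B_0$ lies in an open hemisphere. Then $B$ is supported in a cone $\{x:\ x\cdot e_i\ge0,\ i\le d\}$, for some basis $e_1,\dots,e_d$. Take a non-zero $\varphi\in C_c^\infty$ supported in this cone. The function $B*\varphi$ is in $L^2$ and is supported in the cone. On almost every line parallel to $e_i$, its transform $\widehat B\hat\varphi$ belongs to a Hardy class, so it is either zero a.e. or non-zero a.e. on that line. Up to null sets, the zero set of $\widehat B\hat\varphi$ is therefore invariant under all translations. Its complement has positive measure, so it is a null set.

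For (c), take a smooth even real $\Omega\not\equiv0$ that vanishes on an open set, and define $B$ by inverting (1.8). □

## 5. Proofs of Lemmas 4.1–4.3

We use the standard estimate on the torus, valid for $0<u,v<d$:

$$\int|\eta|^{u-d}|\lambda-\eta|^{v-d}d\eta\le C\begin{cases}|\lambda|^{u+v-d},&u+v<d,\\ \log(e+1/|\lambda|),&u+v=d,\\ 1,&u+v>d.\end{cases}\tag{5.1}$$

*Proof of Lemma 4.1.* – (a) Let $\varphi\in C_c^\infty(\mathbb R^d)$ equal 1 near the origin, and put $B_1=(1-\varphi)B$. Then $\widehat B_1-\widehat B$ is smooth. High derivatives of $B_1$ are integrable, so $\widehat B_1$ decreases rapidly at infinity. The periodization of $\widehat B_1$ has Fourier coefficients $B_1(u)$, and these differ from $b_u$ by a summable sequence.

(b) The upper bounds follow from (5.1). For the lower bound, note that $g(\eta)\ge c|\eta|^{\alpha-d}$ near the origin in some open cone. For $\eta$ in a smaller cone with $C|\lambda|\le|\eta|\le c$, the same bound holds for $g(\eta-\lambda)$. As $g$ is even,
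$$g_2(\lambda)\ge c\int_{C|\lambda|}^cz^{2\alpha-d-1}dz\ge c\,\kappa(\lambda)\quad\text{for small }\lambda.$$

(c) Multiply $\hat b$ by an even continuous cutoff with values in $[0,1]$, which vanishes near 0 and equals 1 for $|\lambda|\ge\varepsilon$. Let $\hat b'$ be a Fejér mean within $\varepsilon$ of the product, in the uniform norm. Then
$$|\hat b-\hat b'|^2\le C\varepsilon^2+C|\lambda|^{\alpha-d}I(|\lambda|\le\varepsilon),$$
which implies both bounds. □

*Proof of Lemma 4.2.* – Write $\lambda=\eta-\eta'$. For small $\lambda_0>0$, let $\mathcal K$ be the operator with the nonnegative kernel
$$|\hat\gamma(\lambda)|\,I(|\lambda|\le\lambda_0)\,(|\eta||\eta'|)^{(\alpha-d)/2}.$$

Define $Q'$ as $Q$ with $b$ replaced by $b'$. Then $\|Q'\|\le(\sum_u|b'_u|)^2\max_t|\gamma_t|$. On $|\lambda|\le\lambda_0$, the kernel of $Q-Q'$ is dominated by $C$ times that of $\mathcal K$. On $|\lambda|>\lambda_0$, it has Hilbert–Schmidt norm at most $C(\lambda_0)\varepsilon^{u_0/2}\|\gamma\|$, by Lemma 4.1(c) and (5.1). As $\varepsilon$ is arbitrary,

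$$\|Q_N\|\le C\|\mathcal K_N\|+o(\|\gamma_N\|)\tag{5.2}$$

for each fixed $\lambda_0$, with $C$ independent of $\lambda_0$. Since $\|\mathcal K\|_{HS}\le C\sup_{|\lambda|\le\lambda_0}|\hat\gamma|$, part (b) follows.

For (a), we show that $\|\mathcal K\|/\sigma\to0$ as $\lambda_0\to0$, uniformly in $\gamma$. Let $v,v'$ be unit vectors in $L^2$.

*Case $2\alpha=d$.* The part of the kernel where $\min(|\eta|,|\eta'|)\le2|\lambda|$ has squared Hilbert–Schmidt norm at most $C\int_{|\lambda|\le\lambda_0}|\hat\gamma|^2$, by scaling. On the other part $|\eta'|\ge|\eta|/2$, so its bilinear form at $v,v'$ is at most
$$C\int_{|\lambda|\le\lambda_0}|\hat\gamma(\lambda)|\Big(\int_{|\eta|>2|\lambda|}|\eta|^{-d}|v(\eta)|^2d\eta\Big)^{1/2}d\lambda\le C\Big(\int_{|\lambda|\le\lambda_0}|\hat\gamma|^2\Big)^{1/2}.$$
The last step is the Cauchy–Schwarz inequality followed by Fubini's theorem. By (4.3), $\|\mathcal K\|^2\le C\sigma^2/\log(1/\lambda_0)$.

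*Case $2\alpha<d$.* Let $\Gamma_\varepsilon$ be the cone $\{\lambda:|\Omega(\lambda/|\lambda|)|\le\varepsilon\}$. Its solid angle $s(\varepsilon)$ tends to 0 with $\varepsilon$, because $\mathcal Z$ is a null set. Fix $A\ge4$ and split the kernel into three parts.

The first part is the region $\lambda\notin\Gamma_\varepsilon$. There $g(\lambda)\ge\varepsilon^2|\lambda|^{\alpha-d}/4$, provided $\lambda_0$ is small enough in terms of $\varepsilon$. By (5.1), its squared Hilbert–Schmidt norm is at most $C\varepsilon^{-2}\lambda_0^\alpha V_1$.

The second part is the region where $\lambda\in\Gamma_\varepsilon$ and $|\eta|$ or $|\eta'|$ lies outside $[|\lambda|/A,A|\lambda|]$. For fixed $\lambda$, the integral of $(|\eta||\eta-\lambda|)^{\alpha-d}$ over this region is at most $C(A^{-\alpha}+A^{2\alpha-d})\kappa(\lambda)$. So its squared Hilbert–Schmidt norm is at most $C(A^{-\alpha}+A^{2\alpha-d})\sigma^2$.

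For the third part, put $q(z)^2=\int_{z/A\le|\eta|\le Az}|v|^2$, so that $\int_0^\infty q(z)^2dz/z=2\log A$. The bilinear form of this part is at most
$$\begin{aligned}C(A)\int_{\Gamma_\varepsilon}|\hat\gamma(\lambda)|\,|\lambda|^{\alpha-d}q(|\lambda|)\,d\lambda&\le C(A)\Big(\int|\hat\gamma|^2\kappa\Big)^{1/2}\Big(\int_{\Gamma_\varepsilon}\frac{q(|\lambda|)^2}{|\lambda|^d}\,d\lambda\Big)^{1/2}\\&\le C'(A)\,s(\varepsilon)^{1/2}\sigma .\end{aligned}$$

Choose $A$ large, then $\varepsilon$ small, then $\lambda_0$ small. Together with (5.2), this proves (a). □

*Proof of Lemma 4.3.* – We adapt the martingale proof for quadratic forms, see [2], and omit the index $N$. Changes that are uniformly small in $L^2$ are harmless, which allows three reductions.

First, we may assume that $\gamma$, $c$ and $M$ have finite support. Second, in the last two sums we may replace $\zeta_s$ by the bounded variable $\bar\zeta_s$ of Section 3. Third, we may assume that $\mathbb Z^d$ is partitioned into cubes $\Lambda_1,\Lambda_2,\dots$ of a fixed side $\ell$, such that each $\tau_tU$ with $\gamma_t\ne0$ depends on a single cube. Indeed, averaging over translates of the partition shows that, for one of them, the offending weights have squared norm $O(1/\ell)$.

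Let $Y_j$ be the sum of all terms that involve only $\Lambda_j$. The $Y_j$ are independent and centered, $\sum_j\mathbb EY_j^2=O(1)$, and $\max_j\|Y_j\|_\infty\to0$.

Put $T_{ss'}=2M_{ss'}$ if $s'$ lies in an earlier cube than $s$, and $T_{ss'}=0$ otherwise. With $\xi=T\bar\zeta$, our variable is the sum of the martingale differences
$$D_j=Y_j+\sum_{s\in\Lambda_j}\bar\zeta_s\xi_s .$$

Let $\|\cdot\|_{(4)}$ be the Schatten norm of order 4, and put $P_\pm=T\pm T^*$. The matrix $P_+/2$ is $M$ minus its block diagonal, so $\|P_+\|_{(4)}^2\le C\|M\|\,\|M\|_{HS}\to0$. Since $T$ is nilpotent, $\operatorname{tr}(P_++P_-)^4=0$. Expand this trace, note that $\operatorname{tr}P_-^4=\|P_-\|_{(4)}^4$, and apply Hölder's inequality to the other terms. This classical argument of M. Riesz gives $\|P_-\|_{(4)}\le C\|P_+\|_{(4)}$. Hence $\|T\|\le\|T\|_{(4)}\to0$.

For $s\in\Lambda_j$ put $y_s=\mathbb EY_j\bar\zeta_s$. By Bessel's inequality, $\|y\|=O(1)$. The sum of the conditional variances of the $D_j$ is
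$$\sum_j\mathbb EY_j^2+2\sum_sy_s\xi_s+\sum_s\xi_s^2 .$$
Its variance is at most $C(\|T\|^2\|y\|^2+\|T\|_{(4)}^4)\to0$. Moreover,
$$\sum_j\mathbb ED_j^4\le C\max_j\|Y_j\|_\infty^2+C(\ell)\|T\|^2\|T\|_{HS}^2\to0 .$$
The martingale central limit theorem [8, Chapter 3] therefore applies along any subsequence on which the variances converge. □

## 6. Proof of Lemma 1.5

Every $Y\in L^2(\mathbb P)$ has an orthogonal Hoeffding decomposition $Y=\sum_SY_S$ over finite sets $S\subset\mathbb Z^d$. The component $Y_S$ depends only on $\{\zeta_s,\ s\in S\}$ and is centered in each of these variables.

The operator $T_\theta Y=\sum_S\theta^{|S|}Y_S$ averages $Y$ over a resampling in which each innovation is independently redrawn with probability $1-\theta$, see [16, Chapter 8]. So $T_\theta I(X_t\le x)$ is a random distribution function, with characteristic function
$$T_\theta e^{iaX_t}=\prod_s\big(\theta e^{iab_{s-t}\zeta_s}+(1-\theta)\phi(ab_{s-t})\big).$$
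For $\theta\le1/2$ this has modulus at most $\chi(a)$. Hence, for every interval $J$, with a non-random constant,

$$0\le T_\theta I(X_t\in J)\le C|J|,\qquad0\le\theta\le1/2.\tag{6.1}$$

**LEMMA 6.1.** – *For each $m\ge1$ there are an integer $M$ and a constant $C$ with the following property. Let $2\le n\le4$. Let any two of the sites $t_1,\dots,t_n$ be equal or at distance at least $M$, and suppose $L:=\min_{i\ge2}|t_i-t_1|>0$. For intervals $J_i$ of length at most 1 and $\theta_i\in[0,1/2]\cup\{1\}$, put*
$$Y=I(X_{t_1}\in J_1),\qquad Y'=\prod_{i=2}^nT_{\theta_i}I(X_{t_i}\in J_i).$$
*Then*
$$\sum_{|S|\ge m}|\mathbb EY_SY'_S|\le CL^{-m\alpha}.$$
*If $n=2$, the intervals may be arbitrary, and the bound may be multiplied by $\min(1,|J_1||J_2|)$.*

*Proof.* – Put $\theta_1=1$. After merging indicators at the same site, we may assume that the sites with $\theta_i=1$ are distinct.

First replace each indicator by $e^{ia_iX_{t_i}}$. Then $Y=\prod_sy_s$ and $Y'=\prod_sy'_s$, where $y_s$ and $y_s'$ depend only on $\zeta_s$. Put
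$$e_s=|\mathbb Ey_s\,\mathbb Ey_s'|,\qquad c_s=|\mathbb Ey_sy_s'-\mathbb Ey_s\,\mathbb Ey_s'|.$$
Then

$$\sum_{|S|\ge m}|\mathbb EY_SY_S'|=\sum_{|S|\ge m}\ \prod_{s\in S}c_s\prod_{s\notin S}e_s\le\Big(\sum_sc_s\Big)^m\sup_{|S|=m}\ \prod_{s\notin S}(e_s+c_s).\tag{6.2}$$

Bounding standard deviations by Lipschitz constants and using (3.1), we get
$$\sum_sc_s\le CL^{-\alpha}|a_1|\sum_{i\ge2}|a_i|.$$
By the Cauchy–Schwarz inequality,

$$e_s+c_s\le\|y_s\|_2\|y_s'\|_2\le\|y_s'\|_\infty\le1.\tag{6.3}$$

Let $|a|=\max_i|a_i|$ and $K=2m+5$. We claim that the last product in (6.2) is at most $C(1+|a|)^{-K}$. Fix a finite set $\Lambda$ of more than $m+K/\delta$ sites on which $|b_u|\ge b_*>0$. Choose $M$ so that $|b_{u+t}|\le b_*/6$ for $u\in\Lambda$ and $|t|\ge M$.

Suppose first that some $j$ with $\theta_j\le1/2$ satisfies $|a_j|\sup_u|b_u|\ge b_*|a|/6$. By (6.3) the product is at most $2^m\chi(a_j)$, and the claim follows from (3.2).

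Otherwise $|a_j|=|a|$ for some $j$ with $\theta_j=1$. For $s\in t_j+\Lambda$ we then have $|a_jb_{s-t_j}|\ge b_*|a|$, while $|a_ib_{s-t_i}|\le b_*|a|/6$ for $i\ne j$. Both $\mathbb Ey_sy_s'$ and $\mathbb Ey_s\,\mathbb Ey_s'$ are convex combinations of products of values of $\phi$. In each product, one argument has modulus at least $b_*|a|/2$. So $e_s+c_s\le C(1+|a|)^{-\delta}$ at these sites. With (6.3) at the other sites, the claim follows.

Now replace the indicators by functions $\psi_i(X_{t_i})$ with $\psi_i\in C_c^\infty$. By Fourier inversion, the sum in the lemma is at most
$$CL^{-m\alpha}\int_{\mathbb R^n}\prod_i|\hat\psi_i(a_i)|\ |a_1|^m\Big(\sum_{i\ge2}|a_i|\Big)^m(1+|a|)^{-K}da .$$
Use $|\hat\psi_i|\le\int|\psi_i|$. When $n=2$, we may instead use $|a_i\hat\psi_i(a_i)|\le\int|\psi_i'|$. Finally, approximate the indicators by such functions and apply Fatou's lemma. □

*A norm.* For a centered complex $Y\in L^2$, put
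$$\|Y\|_*=\sup_\gamma\frac{\|\langle\gamma,Y\rangle\|_2}{\|\gamma\|},\qquad[Y]^2=\sum_t\sum_S\big|\mathbb EY_S\overline{(\tau_tY)_S}\big|.$$
Then $\|Y\|_2\le\|Y\|_*\le[Y]$. Let $\mathcal B$ be the closure of the local variables in the norm $\|\cdot\|_*$.

On centered variables that depend on a fixed finite set of innovations, $\|\cdot\|_*$ is equivalent to $\|\cdot\|_2$. If $[Y]<\infty$, dominated convergence shows that $\mathbb E(Y\mid\zeta_s,\ |s|\le n)\to Y$ in $\|\cdot\|_*$, so $Y\in\mathcal B$. For the same reason, an $L^2$-continuous family $Y(a)$ with $[Y(a)]<\infty$ is strongly measurable in $\mathcal B$.

*The decomposition.* Fix $m$ with $m\alpha>16d$. Take $M$ large enough for Lemma 6.1 to hold both for this $m$ and for $m=1$. Put
$$H=\prod_{l=0}^{m-1}(\mathrm{Id}-2^lT_{1/2}).$$
This is the identity plus a finite linear combination of operators $T_\theta$ with $\theta\le1/2$. It multiplies $Y_S$ by $h_{|S|}$, where $h_k=\prod_{l<m}(1-2^{l-k})$. Thus
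$$h_k=0\quad(k<m),\qquad0\le h_k\le1,\qquad1-h_k\le2^{m-k}.$$
Write $R=R_1+R_2$, where $R_2(x)=\langle\gamma,HI(X_0\le x)\rangle$. We prove (a) and (b) for each part separately.

*The smooth part.* By (6.1), $R_1$ has continuous paths. Its Fourier transform is $\langle\gamma,G(a)\rangle/(-ia)$, where
$$G(a)=(\mathrm{Id}-H)\big(e^{iaX_0}-\Phi(a)\big)-\Phi(a)\sum_{k=1}^{k_*}(ia)^kX_0^{(k)}.$$
We claim that

$$[G(a)]\le C|a|(1+|a|)^{-3}.\tag{6.4}$$

Consider first the sets with $|S|>k_*$. Use the notation $e_s,c_s$ for $Y=e^{iaX_0}$ and $Y'=e^{-iaX_t}$, now with arbitrary $t$. Then
$$\big|\mathbb EG_S\overline{(\tau_tG)_S}\big|\le4^m\prod_{s\in S}(c_s/4)\prod_{s\notin S}e_s .$$
By (6.3), $e_s+c_s/4\le(1+3e_s)/4\le(1+|\phi(ab_s)|)/2$. As in (6.2), the sum over these sets is at most $C(a^2|t|_+^{-\alpha})^{k_*+1}\chi(a)$. This is summable in $t$, because $(k_*+1)\alpha>d$.

For $|S|=k$ with $1\le k\le k_*$, we have
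$$G_S=\prod_{s\notin S}\phi(ab_s)\Big\{\prod_{s\in S}\big(e^{iab_s\zeta_s}-\phi(ab_s)\big)-\prod_{s\in S}iab_s\zeta_s\phi(ab_s)\Big\}.$$
Each factor inside the braces has $L^2$ norm at most $|ab_s|$. Corresponding factors differ by at most $C|ab_s|^{p/2}$ in $L^2$. This is clear for $|ab_s|>1$, and otherwise follows from (1.5) and $|e^{iz}-1-iz|\le2|z|^{p/2}$. The sequence $w_s=|b_s|^{p/2}$ is summable, since $p>2d/\beta$. We obtain
$$\|G_S\|_2\le C|a|(1+|a|)^k\chi(a)\sum_{s\in S}w_s\prod_{u\in S\setminus\{s\}}|b_u|.$$
Consequently, $\sum_{|S|=k}\|G_S\|_2\|(\tau_tG)_S\|_2$ is at most $Ca^2(1+|a|)^{2k}\chi(a)^2$ times
$$\sum_sw_sw_{s-t}+\Big(\sum_sw_s|b_{s-t}|\Big)\Big(\sum_s|b_s|w_{s-t}\Big).$$
This is summable in $t$, by Young's inequality and Cauchy–Schwarz. With (3.2), the claim (6.4) follows.

So $a\mapsto G(a)/a$ belongs to $L^1(\mathbb R;\mathcal B)$, and
$$R_1(x)=\frac1{2\pi}\int_{\mathbb R}e^{-iax}\,\frac{\langle\gamma,G(a)\rangle}{-ia}\,da .$$
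Minkowski's inequality gives (a) for $R_1$, and also

$$\|R_1(x+h)-R_1(x)\|_2\le Ch\|\gamma\|.\tag{6.5}$$

To get (b) for $R_1$, approximate $G(a)/a$ in $L^1(\mathbb R;\mathcal B)$ by a step function with local values, and take real parts.

*The rough part.* By Lemma 6.1 with $n=2$ and Chebyshev's inequality,

$$[HI(X_0\le x)]^2\le C\sum_t\min\big\{F(x)(1-F(x)),\ |t|_+^{-m\alpha}\big\}\le C(1+|x|)^{-7/4}.\tag{6.6}$$

To control oscillations, suppose first that $\gamma$ is supported in one coset of $M\mathbb Z^d$. Let $\Delta\subset(n,n+1]$ be an interval, where $n\in\mathbb Z$. Write $F(\Delta)$ and $R_2(\Delta)$ for increments over $\Delta$. For intervals $J_i\subset\Delta$ and sites $t_i$ in the coset, put
$$\Pi=\mathbb E\prod_{i=1}^4HI(X_{t_i}\in J_i),\qquad L=\max_i\min_{j\ne i}|t_i-t_j|_+ .$$
Expanding $H$ into operators $T_\theta$ gives three bounds.

1. $|\Pi|\le CF(\Delta)$, since each $T_\theta$ is positive and preserves expectations.
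2. $|\Pi|\le C|\Delta|^2$, provided some $i\neq j$ satisfy $t_i\ne t_j$ or $J_i\cap J_j=\emptyset$. To see this, bound the other two factors by constants. Terms in which factor $i$ or $j$ is resampled are handled by (6.1). The remaining term is $\mathbb P(X_{t_i}\in J_i,X_{t_j}\in J_j)$. It is zero if $t_i=t_j$, and otherwise is $O(|\Delta|^2)$ by Lemma 6.1 with $m=1$.
3. $|\Pi|\le CL^{-m\alpha}$. This is trivial for $L=1$. Otherwise apply Lemma 6.1 at the most isolated site, using $h_k=0$ for $k<m$.

When the second bound applies, the geometric mean with exponents $5/8$, $1/4$, $1/8$ gives
$$|\Pi|\le CF(\Delta)^{5/8}|\Delta|^{1/2}L^{-m\alpha/8}.$$
Each of the four sites has another within distance $L$. So they can be split into two pairs, each of diameter at most $2L$. As $m\alpha/16>d$, it follows that
$$\sum_{t_1,\dots,t_4}|\gamma_{t_1}\cdots\gamma_{t_4}|L^{-m\alpha/8}\le C\Big(\sum_{t,t'}|\gamma_t\gamma_{t'}|\,|t-t'|_+^{-m\alpha/16}\Big)^2\le C\|\gamma\|^4 .$$

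Put $\pi_n=(1+|n|)^{-2}$ and
$$\omega(\Delta)=\pi_n^{-1/2}\big(F(\Delta)+\pi_n|\Delta|\big)^{9/8}\ \ge\ F(\Delta)^{5/8}|\Delta|^{1/2}.$$
For any division of $\Delta$ into two intervals $\Delta_1,\Delta_2$, we obtain
$$\mathbb ER_2(\Delta_1)^2R_2(\Delta_2)^2\le C\|\gamma\|^4\omega(\Delta),\qquad\mathbb ER_2(\Delta)^4\le C\|\gamma\|^4\omega(\Delta)+CF(\Delta)\sum_t\gamma_t^4 .$$

We apply the following maximal inequality [3, Theorem 10.3]. Let $\xi$ be a right-continuous process on an interval $\Delta$, and let $\mu$ be a finite measure. Suppose that, for some $\vartheta>1$,
$$\mathbb E(\xi(y)-\xi(x))^2(\xi(z)-\xi(y))^2\le\mu(x,z]^\vartheta\qquad(x\le y\le z).$$
Then, for $v>0$,
$$\mathbb P\Big(\sup_{x\le y\le z}\min\{|\xi(y)-\xi(x)|,|\xi(z)-\xi(y)|\}>v\Big)\le C(\vartheta)v^{-4}\mu(\Delta)^\vartheta.$$
The oscillation of $\xi$ is at most twice the sum of this supremum and $|\xi(\Delta)|$. Adding the $M^d$ cosets, we find for arbitrary $\gamma$ that

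$$\mathbb P\big(\operatorname{osc}_{\overline\Delta}R_2>v\|\gamma\|\big)\le Cv^{-4}\big(\omega(\Delta)+\nu(\gamma)^2F(\Delta)\big).\tag{6.7}$$

The numbers $\omega((n,n+1])\le C(1+|n|)^{-5/4}$ are summable. Summing (6.7) over the unit intervals and (6.6) over the integers proves (a) for $R_2$.

For (b), use the unit intervals outside $[-n_0,n_0]$ and a fine grid inside. Choosing first $n_0$ and then the mesh, we make $\sum_\Delta\omega(\Delta)$ as small as we wish. By (6.7),
$$\mathbb E\sup_\Delta(\operatorname{osc}_{\overline\Delta}R_2)^2\le C\|\gamma\|^2\Big(\sum_\Delta\omega(\Delta)+\nu(\gamma)^2\Big)^{1/2}.$$
By (6.6), $\mathbb E\sup_{|n|\ge n_0}R_2(n)^2\le Cn_0^{-3/4}\|\gamma\|^2$. So for small $\nu(\gamma)$, the process $R_2$ is uniformly close in mean square to its linear interpolation on the grid, set to zero for $|x|\ge n_0$. This interpolation involves finitely many variables $HI(X_0\le x_j)$. They belong to $\mathcal B$ by (6.6), so they may be replaced by local variables. This proves (b).

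*Proof of* (c). – Fix a bounded interval $J$ with $F(J)>1/2$. For $\Delta=(x,x+h]$, put
$$\rho_t(x)=\mathbb E\big[HI(X_0\in\Delta)\,HI(X_t\in\Delta)\big].$$
For $|t|\ge M$, Lemma 6.1 gives $|\rho_t(x)|\le Ch^2|t|^{-m\alpha}$. For $|t|<M$, (6.1) gives $\rho_t(x)=\mathbb P(X_0\in\Delta,X_t\in\Delta)+O(h^2)$.

If $t\ne0$, then $X_0-X_t$ is a non-zero linear form in independent variables without atoms. Hence
$$\int\mathbb P(X_0\in\Delta,X_t\in\Delta)\,dx\le h\,\mathbb P(|X_0-X_t|\le h)=o(h).$$
So only $t=0$ contributes to first order, and uniformly in $\gamma$,
$$\int_J\mathbb ER_2(\Delta)^2dx=h\|\gamma\|^2\big(F(J)+o(1)\big)\qquad(h\to0).$$
Together with (6.5), this proves (c). □
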